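# Speculators or Raiders: The Minimax Cost of Fungible Exit Rights in DAOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized autonomous organization (DAO) that auctions its shares faces two threats: generous exit terms attract speculators, and poor ones let a majority seize the treasury. Against an outsider who can use both attacks, we optimize over all exit rules that treat shares as interchangeable, destroy no funds, and cannot verify why a holder leaves. With $T$ auctions, i.i.d. member valuations in $[0,1]$, one outsider bid per auction and an initial treasury of at most $T^2$, we determine the least profit that a rule must concede, up to $O(\sqrt{T\log T})$. The result holds for every discount factor and every committed proportional spending path. Without discounting or spending, every such rule concedes a positive constant per auction in the long run, even if the treasury starts empty. For arbitrary prices and ownership, full security requires cumulative net spending to cover the total absolute deviation of issue prices from their median, in present value. A simple refund rule is secure for as long as spending does so.

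## 1 Introduction

Whoever controls a majority of the votes in a DAO can transfer its treasury to himself. The usual safeguard is a right of exit, which lets the other members withdraw funds before the transfer takes place. But a smart contract cannot tell a member who flees a theft from a speculator who bought shares in order to cash them in. Whatever it offers the first is also available to the second.

Eschenbaum and Greber [5] study this conflict in a model of the Nouns DAO, which auctions one share a day. They compare four redemption mechanisms and propose two ways to keep speculators out. One is a commitment to spend the treasury. The other caps each share's redemption value at its purchase price, so that shares are no longer interchangeable. The majority attack motivates their analysis but is not a move in their game. This leaves the design question open: can any exit rule for fungible shares stop both attacks, and if not, how well can the best rule do?

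We answer this question in their auction environment. We add a long-lived outsider who submits one bid per auction, may exit repeatedly, and may raid the treasury once he holds half of the shares. The designer chooses any rule that treats shares as interchangeable, destroys no funds, and cannot verify why a holder leaves. The rule may be randomized and may use the valuation distribution and the whole public history.

Our main result identifies the value of this game with that of an explicit program in the model's primitives. The error is $O(\sqrt{T\log T})$ when the initial treasury is at most $T^2$. The outsider attains the value with *decoy exits*, in which he imitates members fleeing a raid. He randomizes between decoys and a real raid with probabilities given by a continued fraction, which makes his expected profit independent of the rule's payments. The designer attains the value by *metering*: auction prices alone give unbiased estimates of the outsider's purchases and outlay, however he chooses his bids.

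When the treasury keeps its present value, the program has a simple form. The best rule concedes as much as pro-rata redemption would if it were available only at the stakes $\frac12,\frac23,\frac34,\dots$. Without discounting or spending, this loss grows linearly in the number of auctions. We also drop all distributional assumptions and find the spending needed for full security, with any division of the shares into classes.

Our work belongs to the literature on the cost of majority attacks. Budish [3] and Gans and Halaburda [8] study this cost for consensus protocols. Feichtinger et al. [6] document attacks on DAOs and compare treasuries with the price of control. Strnad [14] proposes auctions for control and discusses treasury raids. We know of no earlier result that optimizes over exit rules against both raids and speculation. Speculation in auctions with resale is studied by Garratt and Tröger [9]. Our outsider's interest in raising rivals' payments is the toehold effect of Burkart [4] and of Bulow, Huang and Klemperer [2], a version of which appears in [5].

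The paper is also related to work on manipulation through multiple identities, including O'Neill [12], Yokoo, Sakurai and Matsubara [15], and Mazorra and Della Penna [11]. Our lower bounds use indistinguishable executions, as in distributed computing [7]. Disciplining a player through long-run statistics is familiar from Radner [13] and Jackson and Sonnenschein [10]. Our estimator adapts the cumulative-hazard identity of survival analysis [1].

Section 2 sets out the game and Section 3 develops three tools. Section 4 contains the main theorem and its consequences. Section 5 treats burning and vesting, self-bidding, and arbitrary prices. Section 6 concludes. The proofs are collected in the appendix.

## 2 Model Setup

There are $T\ge2$ periods and $N\ge1$ initial shares, all held by regular members, whom we call *nouners*. In each period one new share is sold in an English auction. As in [5], $n\ge2$ nouners take part and drop out at their valuations, which do not depend on redemption rights. Valuations are independent across bidders and periods. Their distribution $F$ has a continuous positive density $f$ on $[0,1]$. Let $v_t$ and $w_t$ be the highest and second-highest valuations in period $t$.

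A risk-neutral *outsider* chooses a drop-out price $b_t\in[0,1]$ before each auction, using everything he has seen so far. He values only money and has discount factor $\delta\in(0,1]$. He may also be read as a coalition of the arbitrageurs in [5]. His winning indicator and the price are
$$x_t=\mathbf 1\{b_t\ge v_t\},\qquad p_t=\operatorname{median}(w_t,b_t,v_t).$$
For a fixed bid $b$, write
$$q(b)=1-F(b)^n,\qquad R(b)=\mathbb E[p_t],\qquad c(b)=\mathbb E[x_tp_t],\qquad h(b)=R(b)-c(b).$$
These are the probability that a nouner wins, the expected revenue, and the parts of that revenue paid by the outsider and by the nouners. All four functions are continuous.

The treasury starts at $S_0\ge0$. Just before auction $t$ it is multiplied by a fixed factor $\theta_t\in[0,1/\delta]$, and afterwards it receives $p_t$. The baseline of [5] is $\theta_t=1$, and their committed spending paths have $\theta_t<1$. If $\theta_t=1/\delta$, the treasury earns the outsider's cost of capital.

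We measure balances and exit payments in date-0 present value. The fraction of present value that survives from date $u$ to date $t$ is $\gamma(u,t)=\prod_{s=u+1}^t\delta\theta_s\in[0,1]$. Define
$$H_t=N+\sum_{u\le t}(1-x_u),\qquad C_t=\sum_{u\le t}\delta^ux_up_u,\qquad Z_t=\gamma(0,t)S_0+\sum_{u\le t}\gamma(u,t)\delta^up_u .$$
Thus $H_t$ is the nouners' holding, $C_t$ is the outsider's outlay, and $Z_t$ is the treasury if nobody has exited. After exit payments $y_l$ at dates $t_l\le t$, the treasury is $X=Z_t-\sum_l\gamma(t_l,t)y_l$.

After each auction, holders may make finitely many *requests*, each presenting some number $j\ge1$ of shares. An **exit rule** either rejects a request, or retires the $j$ shares and pays an amount $y\in[0,X]$. Its decision may be random. It may depend on $j$, on all parameters, and on the public history of prices, anonymous bids, requests and payments. It may not depend on which shares are presented, who presents them, or whether a raid is under way. Pro-rata redemption with any forking threshold and any retained tax is an exit rule in this sense.

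After making his own requests at date $t$, the outsider may **raid** if he still holds at least $H_t$ shares. The nouners then carry out a **defence** chosen by the designer. This is a finite, possibly adaptive and random, sequence of requests based on the public history and on $H_t$. The outsider takes what remains in the treasury, and the game ends. As in [5], nouners do not exit for profit. Unlike in [5], an exit does not end the game.

The outsider's profit is the present value of his receipts less his outlay. The **leakage** of the DAO is
$$\mathcal L=\inf_{\text{exit rule, defence}}\ \ \sup_{\text{outsider strategy}}\ \mathbb E[\text{profit}].$$

## 3 Preliminaries

The outsider can run the nouners' defence with $H_t$ of his own shares. We call this a *decoy*. The rule must treat a decoy exactly as it treats a real defence. A high payment therefore rewards the decoy, while a low payment rewards the raid.

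A *schedule* is a list $d=(t_1\le\dots\le t_k)$ of $k\ge1$ dates in $\{1,\dots,T\}$. Associate with it the continued fractions
$$s_k=\frac12,\qquad s_l=\frac1{2-\gamma(t_l,t_{l+1})\,s_{l+1}}\quad(l<k).$$
Each $s_l$ lies in $[\frac12,1)$. Set $W_0=1$, $W_l=s_1\cdots s_l$ and $\pi_l=W_{l-1}-W_l$.

Suppose that at stage $l$ the outsider stages a decoy with probability $s_l$ and raids otherwise. Then $\pi_l$ is the probability of a raid at stage $l$, and $W_k$ is the probability of no raid. If the payment at stage $l$ is $y_l$, his profits in these cases are
$$g_i=\sum_{l<i}y_l+Z_{t_i}-\sum_{l\le i}\gamma(t_l,t_i)y_l-C_{t_i}\quad(i\le k),\qquad g_{k+1}=\sum_{l\le k}y_l-C_{t_k}.$$

**Lemma 1 (Decoys).** *For all real $y_1,\dots,y_k$,*
$$\sum_{i\le k}\pi_ig_i+W_kg_{k+1}=G_d,\qquad\text{where}\quad G_d:=\sum_{i\le k}\pi_i(Z_{t_i}-C_{t_i})-W_kC_{t_k}.$$

The payments have cancelled. The outsider only needs enough shares to carry out the schedule. A *plan* $\beta$ draws each bid $b_t$ independently from a distribution $\beta_t$ fixed in advance. The next lemma shows that he can turn a plan's expected holdings into guaranteed ones at little cost.

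**Lemma 2 (Steering).** *For every plan $\beta$ and date $\tau$ there is a bidding strategy under which, for all $t\le\tau$,*
$$H_t\le\mathbb E_\beta H_t\ \text{ surely},\qquad \mathbb EZ_t\ge\mathbb E_\beta Z_t,\qquad \mathbb EC_t\le\mathbb E_\beta C_t+\sqrt\tau+1 .$$

The last tool belongs to the designer, who sees prices but does not know who won. Let
$$\Lambda(z)=-\log(1-F(z)),\qquad \Psi(z)=\int_0^zu\,d\Lambda(u),$$
and define the price statistics
$$\hat x_t=\Lambda(p_t)-\mathbb E\Lambda(w_t),\qquad \hat c_t=\Psi(p_t)-\mathbb E\Psi(w_t),$$
$$\hat H_t=N+\sum_{u\le t}(1-\hat x_u),\qquad \hat C_t=\sum_{u\le t}\delta^u\hat c_u .$$
Let $\bar H_t,\bar C_t,\bar Z_t$ be obtained from $H_t,C_t,Z_t$ by replacing $1-x_u$, $x_up_u$ and $p_u$ with $q(b_u)$, $c(b_u)$ and $R(b_u)$, evaluated at the bids actually submitted. If the game ends early, we extend these sequences by fictitious auctions with $b_u=0$.

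**Lemma 3 (Metering).**

i. *For every bid $b$, $\ \mathbb E[\hat x_t\mid b_t=b]=F(b)^n$ and $\mathbb E[\hat c_t\mid b_t=b]=c(b)$.*

ii. *There is a constant $K_n$, depending only on $n$, such that the following holds with $\eta=K_n\sqrt{T\log T}$. For every outsider strategy, with probability at least $1-T^{-2}$,*
$$|H_t-\bar H_t|,\ \ |\hat H_t-\bar H_t|,\ \ |C_t-\bar C_t|,\ \ |\hat C_t-\bar C_t|,\ \ |Z_t-\bar Z_t|\ \le\ \eta\qquad\text{for all }t\le T.\tag{1}$$

## 4 Main Results

Call a schedule and a plan *feasible* if
$$\sum_{l<i}\mathbb E_\beta H_{t_l}+2\,\mathbb E_\beta H_{t_i}\le N+t_i\qquad(i=1,\dots,k).\tag{2}$$
This says that in expectation, after his earlier decoys, the outsider still holds as many shares as the nouners. Define
$$V=\max\Big\{0,\ \max_{(d,\beta)\text{ feasible}}\mathbb E_\beta G_d\Big\},\tag{3}$$
where a maximum over the empty set is $-\infty$.

Feasibility forces $k\le T/N$, so only finitely many schedules occur. For each of them, the objective and constraints are affine in the means of $q$, $R$ and $c$ under each $\beta_t$. These means range over a compact convex set, so the maximum is attained. The number $V$ depends only on $F,n,N,S_0,T,\delta$ and $(\theta_t)$.

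**Mechanism 1 (Metered exit).** *Set $e=V+7\eta$. Consider a request with $j$ shares at date $t$, when $M$ shares are outstanding, the treasury is $X$, and earlier exit payments total $Y$. The request is eligible if*
$$\max\{N,\ \hat H_t-2\eta\}\le j\le M/2 .$$
*An eligible request is paid*
$$y=\min\{X,\ (X+Y-\hat C_t-e)^+\}.$$
*Requests that are ineligible or have $y=0$ are rejected. In a raid, the nouners present all their shares in one request.*

The mechanism admits a group only if it is large enough to be the entire membership and small enough to be outvoted. It then pays, as far as funds allow, the least amount that would hold a raider's estimated profit to $e$.

**Theorem 1 (Value of the design problem).** *In the model of Section 2:*

i. *Against every exit rule and defence, the outsider can earn at least $V-\sqrt T-1$ in expectation.*

ii. *If $S_0\le T^2$, no outsider strategy earns more than $V+9\eta+2$ in expectation under Mechanism 1.*

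*Hence $|\mathcal L-V|=O(\sqrt{T\log T})$ whenever $S_0\le T^2$, with a constant that depends only on $n$.*

The attack in part (i) uses the same bidding strategy, dates and probabilities against every rule. Only the defence that it imitates changes. Part (ii) shows that adaptive bidding, other exit sizes and opportunistic timing gain the outsider no more than the error term.

Schedules whose dates all coincide are especially simple. With $r-1$ stages at date $\tau$, the continued fraction gives $s_1=1-1/r$. Restricting (3) to these schedules gives
$$V^\circ=\max\Big\{0,\ \max_{\tau\le T,\ r\in\{2,3,\dots\}}\ \max_{\beta}\Big\{\Big(1-\frac1r\Big)\mathbb E_\beta Z_\tau-\mathbb E_\beta C_\tau\ :\ \mathbb E_\beta H_\tau\le\frac{N+\tau}r\Big\}\Big\}.$$
In such an attack the nouners are one of $r$ blocks that the rule cannot tell apart. On average they keep only $1/r$ of the treasury.

**Proposition 1 (Unit fractions).** *Always $V\ge V^\circ$. If $\delta\theta_t=1$ for all $t$, then $V=V^\circ$.*

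We can now show that the conflict described in [5] does not come from the particular rules studied there. Let $b^\circ$ be the median of the highest valuation, so that $F(b^\circ)^n=\frac12$. Put
$$\ell^\circ=\tfrac12\,\mathbb E\big[\,|p_t-b^\circ|\ \big|\ b_t=b^\circ\big]>0 .$$
For an integer $r\ge2$, let $\ell_r$ be the maximum of $\mathbb E[(1-1/r)R(b)-c(b)]$ over random bids $b$ with $\mathbb E\,q(b)\le1/r$.

**Corollary 1 (Long-run leakage).** *Let $\delta=1$ and $\theta_t=1$ for all $t$. For any fixed $N$ and $S_0\ge0$,*
$$\lim_{T\to\infty}\frac{\mathcal L}T=\sup_{r\ge2}\ell_r\ \ge\ \ell^\circ>0 .$$
*For two nouners with uniform valuations, the limit is $\frac5{12}-\frac{\sqrt2}4\approx0.063$.*

In the uniform example, revenue without the outsider is $\frac13$ per auction. The best rule thus concedes about 19% of that amount.

The source of the loss is price dispersion. An outsider who always bids $b^\circ$ wins half of the auctions. He pays at most $b^\circ$ when he wins, and the nouners pay at least $b^\circ$ when he loses. He therefore acquires half of the new shares while supplying less than half of the new money.

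With discounting, the outsider must also finance his position while he builds it, which takes at least $N$ periods.

**Corollary 2 (Discounting and spending).** *Suppose that $\theta_t\le1$ for all $t$.*

i. *Let $K=\lceil1+3/\ell^\circ\rceil$ and $B=\sum_{t\le T}t(1-\theta_t)$. If $T\ge KN$ and $N\log(1/\delta)\le2/K^2$, then $\mathcal L\ge N-B-\sqrt{KN}-1$ for every $S_0\ge0$.*

ii. *Let $b_0$ satisfy $F(b_0)^n=\frac14$. If $\delta^{-\lfloor N/2\rfloor}\ge4(1+S_0/N)/b_0$, then $V=0$.*

For any given exponentially decaying spending path of the kind considered in [5], $B$ is bounded independently of $N$ and $T$. Such a path lowers the bound in part (i) only by a constant.

## 5 Extensions

### 5.1 Burning and Vesting

An exit rule pays leavers everything that it removes from the treasury. A burnt tax or a vesting period instead makes the payment worth less than the amount removed. These devices do not overturn the impossibility results if a minority can remove no more than its proportional share.

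**Corollary 3 (Burning and vesting).** *Allow a rule to burn or delay any part of the amount it removes. Suppose that retiring $j$ of $M$ outstanding shares removes at most the fraction $j/M$ of the treasury. Then the outsider can earn at least $V^\circ-\sqrt T-1$, and the lower bounds in Corollaries 1 and 2(i) remain valid.*

This covers both pro-rata mechanisms of [5], with any threshold, tax and delay.

### 5.2 Self-Bidding

Mechanism 1 relies on the outsider having one bid per auction. With two identities he could bid against himself and distort the meter. Suppose therefore that, whenever he wins, he may raise the price he pays to any level above $v_t$. Our lower bounds are unaffected, since he need not use this option.

**Proposition 2 (Self-bidding).** *Suppose that $\delta\theta_t=1$ for all $t$ and $S_0\le T^2$. There is an exit rule and a defence under which an outsider who can self-bid earns at most $V^\circ+4\eta+2$ in expectation. In particular, Corollary 1 holds unchanged.*

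The rule considers all bid sequences consistent with the observed revenue, and gives each leaving group the benefit of the most favourable one. We do not determine the value with self-bidding when $\delta\theta_t<1$ for some $t$.

### 5.3 Arbitrary Prices and Share Classes

We now drop the auction model. Fix any sequence of share issues and any accompanying public record. Let $\rho_i\ge0$ be the present value of the issue price of share $i$, with initial shares included. The outsider may be the buyer of any subset of the shares, and his outlay is the sum of their prices. Nouners hold the rest. Requests and raids work as before.

Each share is assigned to a *class* when it is issued. The rule may see how many shares of each class are presented, and the defence may depend on which shares the nouners hold. A single class is full fungibility.

Let $\Sigma_t$ be the sum of all issue prices up to date $t$. Define *net spending* and *dispersion* by
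$$Q_t=\Sigma_t-X-Y,\qquad D_t=\sum_{\text{classes }g}\ \sum_{i\in g}|\rho_i-m_g| .$$
Here $X$ is the treasury after the issue at date $t$, and $Y$ is the total of earlier exit payments. The inner sum runs over the shares issued so far, and $m_g$ is a median of their prices in class $g$. Net spending includes forgone interest and is reduced by gifts to the treasury. The spending policy is arbitrary.

**Mechanism 2 (Cheapest first).** *Keep a ledger of issue prices for each class. For each share presented, delete the lowest entry in its class and pay that amount, as far as the treasury allows. In a raid, the nouners present all their shares.*

**Theorem 2 (Spending and dispersion).**

i. *Suppose that $Q_t<D_t$ at some date on the path without exits. Then for every rule and defence there is an ownership pattern under which the outsider can earn at least $(D_t-Q_t)/2$ in expectation.*

ii. *Under Mechanism 2, for every ownership pattern and every play, the outsider's profit is at most $0$ if he never raids. It is at most $(D_t-Q_t)^+$ if he raids at date $t$.*

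So the condition $Q_t\ge D_t$ is necessary for security on the path without exits, and sufficient on every path on which it is maintained. Mechanism 2 needs no threshold and no knowledge of demand.

The theorem also puts a price on fungibility. For given prices and a given number of classes, the least possible $D_t$ is the optimal cost of one-dimensional median clustering with that many centres. If prices within each class differ by a factor of at most $1+\varepsilon$, pairing high and low prices gives $D_t\le\varepsilon\Sigma_t/2$. With one class per share, $D_t=0$ and each share is refunded its own price. This is the present-value analogue of the cap proposed in [5].

## 6 Conclusion

We have determined, up to a lower-order term, how much an exit rule for fungible shares must concede to an outsider who can both speculate and raid. The guarantee comes from imitation: whatever would protect the members during a raid can be claimed by an outsider who holds as many shares as they do. When the outsider is patient and the treasury is retained, no rule in our class prevents a loss proportional to the number of auctions.

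The analysis takes the auction format and the members' valuations as given, and it has no secondary market. Within these limits it directs the designer to instruments other than the redemption formula. A DAO can spend enough to cover the dispersion of its issue prices, reduce that dispersion, or divide its shares into classes.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We show by downward induction that
$$\sum_{i=l}^k\pi_i\gamma(t_l,t_i)=W_l .$$
For $l=k$ this holds because $s_k=\frac12$. For $l<k$, multiplicativity of $\gamma$ and the induction hypothesis turn the left side into
$$\pi_l+\gamma(t_l,t_{l+1})W_{l+1}=W_{l-1}\big(1-s_l+\gamma(t_l,t_{l+1})s_ls_{l+1}\big)=W_{l-1}s_l ,$$
where the last step is the definition of $s_l$.

The coefficient of $y_l$ in $\sum_i\pi_ig_i+W_kg_{k+1}$ is therefore
$$\sum_{i>l}\pi_i+W_k-\sum_{i\ge l}\pi_i\gamma(t_l,t_i)=W_l-W_l=0 .$$
The remaining terms sum to $G_d$. ∎

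### A.2 Proof of Lemma 2

Let $\mu_t=\mathbb E_\beta H_t$, a nondecreasing sequence with $\mu_0=N$. Run the plan and the following strategy on the same valuations and bid draws, and mark the strategy's outcomes with primes. The strategy bids $1$ if $H'_{t-1}+1>\mu_t$, and otherwise submits the plan's bid. By induction, $H'_t\le\mu_t$.

The two outcomes differ in period $t$ only if the strategy is forced to bid $1$ and the plan loses. In such a period the price weakly rises, the outlay rises by at most $1$, and $\Delta_t=H_t-H'_t$ rises by $1$. Moreover $H'_t=H'_{t-1}>\mu_t-1$, so $\Delta_t<H_t-\mu_t+1$. Hence, for all $t\le\tau$,
$$Z'_t\ge Z_t,\qquad C'_t\le C_t+\Delta_\tau,\qquad \Delta_\tau\le1+\max_{u\le\tau}|H_u-\mu_u| .$$
The martingale $H_u-\mu_u$ has variance at most $\tau/4$ at date $\tau$. By Doob's $L^2$ inequality, the maximum has expectation at most $\sqrt\tau$. ∎

### A.3 Proof of Lemma 3

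(i) For bounded measurable $\phi$, let $\Phi(z)=\int_0^z\phi\,d\Lambda$. Since $p=\min\{\max\{w,b\},v\}$,
$$\Phi(p)-\Phi(w)=\int_0^b\phi(z)\,\mathbf 1\{w<z<v\}\,\frac{f(z)}{1-F(z)}\,dz .$$
We have $\Pr(w<z<v)=nF(z)^{n-1}(1-F(z))$. The expectation is therefore $\int_0^b\phi\,d(F^n)$. Taking $\phi(z)=1$ gives $F(b)^n$, and taking $\phi(z)=z$ gives $c(b)$.

(ii) By (i), each of the $5T$ differences in (1) has the form
$$\pm\sum_u\alpha_u\big(\xi_u-\mathbb E[\xi_u\mid\text{past},b_u]\big),$$
with deterministic $\alpha_u\in[0,1]$. Here $\xi_u$ is one of $x_u$, $\Lambda(p_u)$, $x_up_u$, $\Psi(p_u)$ and $p_u$. In every case $0\le\xi_u\le1+\Lambda(v_u)$.

Each summand is thus bounded in absolute value by $U_u=2+\Lambda(v_u)+\mathbb E\Lambda(v_u)$, which is independent of the past and of $b_u$. The variable $\Lambda(v_u)$ is the maximum of $n$ independent standard exponentials. So $A=\mathbb E[U_u^2e^{U_u/2}]$ is finite and depends only on $n$.

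We use the inequality $e^z\le1+z+z^2e^{|z|}/2$. It shows that for $|\lambda|\le\frac12$ the conditional moment generating function of each summand is at most $\exp(A\lambda^2/2)$. Take $\lambda=\frac12\sqrt{\log T/T}$. By Markov's inequality and a union bound, (1) fails with probability at most
$$10T\exp(AT\lambda^2/2-\lambda\eta)=10\,T^{1+A/8-K_n/2}.$$
For $K_n=14+A/4$ and $T\ge2$, this is at most $T^{-2}$. ∎

### A.4 Proof of Theorem 1

**Part (i).** The outsider earns $0$ by abstaining. Fix a feasible pair $(d,\beta)$. He bids as in Lemma 2 with $\tau=t_k$, and privately draws $I\in\{1,\dots,k+1\}$ with probabilities $\pi_1,\dots,\pi_k,W_k$. At each stage $l<I$ he runs the defence with $H_{t_l}$ of his own shares. If $I\le k$ he raids at stage $I$. If $I=k+1$ he abstains after stage $k$.

Just before stage $i$ he holds at least $N+t_i-H_{t_i}-\sum_{l<i}H_{t_l}$ shares. By (2) and Lemma 2, this is at least $H_{t_i}$. Both the decoy and the raid are therefore available.

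Couple the $k+1$ cases by using the same valuations, the same bid draws, and the same randomness for the rule and for the defence at each stage. Up to the end of stage $i$, the rule then receives identical inputs in all cases with $I\ge i$. The total payment $y_i$ at stage $i$ is thus the same in all of them, and the profit in case $I=i$ is $g_i$.

By Lemma 1 the expected profit is $\mathbb EG_d$. In $G_d$ the weights on the $Z$ terms are nonnegative, and the weights on the subtracted $C$ terms sum to one. Lemma 2 gives
$$\mathbb E[\text{profit}]\ge\mathbb E_\beta G_d-\sqrt{t_k}-1 .\tag{4}$$

**Trimming a plan.** For part (ii) we need the following fact. Given a plan $\beta$ and $\varepsilon\ge0$, there is a plan $\beta'$ such that, for all $t$,
$$\mathbb E_{\beta'}H_t=\max\{N,\mathbb E_\beta H_t-\varepsilon\},\qquad \mathbb E_{\beta'}Z_t\ge\mathbb E_\beta Z_t,\qquad \mathbb E_{\beta'}C_t\le\mathbb E_\beta C_t+\varepsilon .\tag{5}$$
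To see this, let $q_t=\mathbb E_\beta\, q(b_t)$. The target sequence for $\mathbb E_{\beta'}H_t$ has increments $(1-\alpha_t)q_t$ for some $\alpha_t\in[0,1]$ with $\sum_t\alpha_tq_t\le\varepsilon$. Replace the bid in period $t$ by $1$ with probability $\alpha_t$. Revenue does not fall. Since $c(1)-c(b)\le q(b)$, the expected outlay in period $t$ rises by at most $\alpha_tq_t$.

**Part (ii).** Fix any outsider strategy and a play on which (1) holds. We show that his profit is at most $V+9\eta$.

*Step 1: his exits define a nearly feasible schedule.* Suppose that $k\ge1$ of his requests are accepted. Let their dates be $d=(t_1,\dots,t_k)$, their sizes $j_l$ and their payments $y_l>0$.

Regard the realized bids as a deterministic plan $\beta$. Its expected holdings, outlay and treasury are $\bar H_t,\bar C_t,\bar Z_t$. By (1), the realized value of $G_d$ is at most $\mathbb E_\beta G_d+2\eta$.

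Trim $\beta$ with $\varepsilon=3\eta$. By (1) and eligibility,
$$\mathbb E_{\beta'}H_{t_l}=\max\{N,\bar H_{t_l}-3\eta\}\le\max\{N,\hat H_{t_l}-2\eta\}\le j_l .$$
Eligibility also gives $2j_i\le N+t_i-\sum_{l<i}j_l$. Hence $(d,\beta')$ satisfies (2), and
$$G_d\le\mathbb E_{\beta'}G_d+5\eta\le V+5\eta .$$

*Step 2: exits alone earn at most $V+5\eta$.* Let $X$ and $Y$ be the treasury and the total of past payments just before accepted request $i$. Since $y_i>0$, we have $y_i\le X+Y-\hat C_{t_i}-e$. Therefore
$$g_i=Y+X-y_i-C_{t_i}\ge e+\hat C_{t_i}-C_{t_i}\ge V+5\eta\qquad(i\le k).$$
By Lemma 1, $G_d$ is a weighted average of $g_1,\dots,g_{k+1}$ with positive weights. Step 1 now forces $g_{k+1}\le V+5\eta$.

Outlay is nondecreasing in time. So his total exit receipts less his final outlay are at most $V+5\eta$. This also holds trivially if none of his requests is accepted. It settles all plays without a raid.

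*Step 3: raids.* Suppose that he raids at date $t$, with treasury $X$ and earlier exit receipts $Y$. The nouners' request is eligible: $H_t\ge N$ always, $H_t\ge\hat H_t-2\eta$ by (1), and $H_t\le M/2$ because a raid is possible. His profit is $Y+X-y-C_t$.

If $y=X$, this equals $Y-C_t$, and Step 2 applies. Otherwise $y\ge X+Y-\hat C_t-e$, and the profit is at most $e+\hat C_t-C_t\le V+9\eta$.

Finally, his profit never exceeds $S_0+T$. The plays on which (1) fails therefore add at most $(S_0+T)/T^2\le2$ to its expectation. ∎

### A.5 Proof of Proposition 1

Take a schedule with $\gamma(t_l,t_{l+1})=1$ for all $l<k$. Put $r=k+1$ and $t_r=t_k=\tau$. Induction gives $s_l=(r-l)/(r-l+1)$, so $\pi_1=\dots=\pi_k=W_k=1/r$.

If all dates equal $\tau$, then $G_d=(1-1/r)Z_\tau-C_\tau$, and (2) reduces to $r\,\mathbb E_\beta H_\tau\le N+\tau$. This proves $V\ge V^\circ$.

Now assume $\gamma\equiv1$, and let $(d,\beta)$ be any feasible pair. For $u\le\tau$, let $a_u=\#\{l\le r:t_l\ge u\}\in[2,r]$. Define
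$$\Gamma(\beta)=(r-1)S_0+\sum_{u\le\tau}\delta^u\,\mathbb E_\beta[(a_u-1)h(b_u)-c(b_u)],\qquad J(\beta)=rN+\sum_{u\le\tau}a_u\,\mathbb E_\beta\, q(b_u).$$
Then $r\,\mathbb E_\beta G_d=\Gamma(\beta)$, and the last constraint in (2) reads $J(\beta)\le N+\tau$. It suffices to construct, for an arbitrary plan $\beta$, a plan $\beta'$ with
$$r\,\mathbb E_{\beta'}H_\tau=J(\beta),\qquad (r-1)\mathbb E_{\beta'}Z_\tau-r\,\mathbb E_{\beta'}C_\tau\ge\Gamma(\beta).\tag{6}$$

In period $u$, replace each bid $b$ by the bid $b'\ge b$ with $q(b')=(a_u/r)\,q(b)$. The equality in (6) follows. Since $(r-1)R-rc=(r-1)h-c$, the inequality follows from
$$(r-1)h(b')-c(b')\ge(a_u-1)h(b)-c(b).\tag{7}$$

If $b=1$, then $b'=1$ and $h(1)=0$, so (7) holds. For $b<1$, consider the nouners' average price
$$m(b)=h(b)/q(b)=\mathbb E[\max\{b,w\}\mid v>b]\ge b .$$
This function is nondecreasing. Indeed, $v$ given $v>b$ is stochastically increasing in $b$. Also, $w$ given $v=z$ has distribution function $(F(\cdot)/F(z))^{n-1}$ on $[0,z]$, so it is stochastically increasing in $z$.

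We have $c(b')-c(b)\le b'\,(q(b)-q(b'))\le m(b')(q(b)-q(b'))$. Hence
$$(r-1)h(b')-c(b')+c(b)\ge m(b')\big(rq(b')-q(b)\big)=(a_u-1)q(b)m(b')\ge(a_u-1)h(b),$$
which is (7). ∎

### A.6 Proof of Corollary 1

At the bid $b^\circ$, the outsider wins with probability $\frac12$. The price is at most $b^\circ$ when he wins and at least $b^\circ$ when he loses. Thus
$$\tfrac12R(b^\circ)-c(b^\circ)=\tfrac12\big(h(b^\circ)-c(b^\circ)\big)=\ell^\circ ,\tag{8}$$
so $\ell_2\ge\ell^\circ$. By Theorem 1 and Proposition 1, it remains to find the limit of $V^\circ/T$.

The constraint in $V^\circ$ implies $\sum_{u\le\tau}\mathbb E\,q(b_u)\le\tau/r$. Averaging the bid distributions over periods gives $V^\circ\le S_0+T\sup_r\ell_r$.

Conversely, fix $r$. Bid $1$ in the first $(r-1)N$ periods, and use a maximizer for $\ell_r$ afterwards. Then $\mathbb EH_T\le(N+T)/r$, and the objective is at least $(T-(r-1)N)\ell_r-(r-1)N$. This proves the limit.

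In the uniform case with $n=2$, we have $R(b)=\frac13+b^2-\frac23b^3$ and $c(b)=\frac23b^3$. Put $s=1-1/r$. The derivative of $sR-c$ with respect to the winning probability $b^2$ is $s(1-b)-b$. It is decreasing, and it is negative for $b\ge\frac12$. By Jensen's inequality the constant bid $\sqrt s$ is optimal, so
$$\ell_r=\tfrac13s+s^2-\tfrac23(1+s)s^{3/2}.$$
The second derivative in $s$ is $2-\frac52s^{1/2}-\frac12s^{-1/2}\le2-\sqrt5<0$. Moreover $\ell_2=\frac5{12}-\frac{\sqrt2}4>0.063$ and $\ell_3<0.062$. By concavity the supremum is $\ell_2$. ∎

### A.7 Proof of Corollary 2

(i) Take the one-stage schedule with date $\tau=KN$. Bid $1$ for $N$ periods and $b^\circ$ afterwards. Then $\mathbb EH_\tau=(N+\tau)/2$, so the pair is feasible.

Since $1-\delta^\tau\le\tau\log(1/\delta)\le2/K$,
$$\gamma(u,\tau)\delta^u=\delta^\tau\prod_{s=u+1}^\tau\theta_s\ge1-\frac2K-\sum_{s=u+1}^{\tau}(1-\theta_s).$$
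As $0\le R\le1$, this gives $\mathbb EZ_\tau\ge\sum_{u\le\tau}R(b_u)-2N-B$. Using (8) for the last $(K-1)N$ periods and $R/2-c\ge-1$ for the first $N$,
$$\tfrac12\mathbb EZ_\tau-\mathbb EC_\tau\ge(K-1)N\ell^\circ-2N-B/2\ge N-B .$$
Now apply (4).

(ii) Let $t$ be any date of a feasible pair. By (2), $N\le\mathbb EH_t\le(N+t)/2$. So $t\ge N$, and the outsider wins at least $(N+t)/2$ of the first $t$ auctions in expectation. At least $t/2$ of these expected wins fall in the first $t-\lfloor N/2\rfloor$ periods.

For every bid, $c(b)\ge b_0(F(b)^n-\frac14)$. Therefore
$$\mathbb EC_t\ge\delta^{t-\lfloor N/2\rfloor}\,b_0t/4\ge\delta^t(1+S_0/N)\,t\ge\delta^t(S_0+t)\ge\mathbb EZ_t .$$
Every term of $\mathbb EG_d$ is thus nonpositive. ∎

### A.8 Proof of Corollary 3

Take $(\tau,r,\beta)$ satisfying the constraint in $V^\circ$. The outsider bids as in Lemma 2, makes no requests, and raids at $\tau$. He then holds at least the fraction $1-1/r$ of the shares.

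During the defence the treasury per outstanding share cannot fall, and his own shares remain outstanding. He therefore receives at least $(1-1/r)Z_\tau$. This gives (4) for all schedules whose dates coincide. The lower bounds in Corollaries 1 and 2(i) use only such schedules. ∎

### A.9 Proof of Proposition 2

Here $\gamma\equiv1$. The realized quantities $p_t$, $Z_t$ and $C_t$ now include overpayments, while plans and $V^\circ$ keep their original meaning.

**The rule.** Call a sequence $(\tilde b_1,\dots,\tilde b_t)\in[0,1]^t$ *plausible* at date $t$ if
$$\sum_{u=s}^t\delta^u\big(p_u-R(\tilde b_u)\big)\ge-2\eta\qquad\text{for all }s\le t .$$
Let $P_t(j)$ be the maximum of $S_0+\sum_{u\le t}\delta^uh(\tilde b_u)$ over plausible sequences with $N+\sum_{u\le t}q(\tilde b_u)\le j+\eta$. The constraint set is compact, and we put $P_t(j)=-\infty$ if it is empty.

Set $e=V^\circ+2\eta$. A request with $j\ge N$ shares is paid $\min\{X,(P_t(j)-e)^+\}$. Smaller requests, and those that would be paid zero, are rejected. In a raid, the nouners present all their shares at once.

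**The true bids are plausible.** Apply Lemma 3(ii) to the prices $\operatorname{median}(w_u,b_u,v_u)$ before overpayment, and consider a play on which (1) holds for them. Overpayment only raises prices, so the true bids are plausible at every date. It also cancels in $Z_t-C_t$. Thus
$$Z_t-C_t\le S_0+\sum_{u\le t}\delta^uh(b_u)+2\eta\le P_t(H_t)+2\eta .\tag{9}$$

**Raids.** A raid at date $t$ yields $Z_t-C_t-y$, where $y$ is the payment to the nouners. If $y<X$, then (9) bounds this by $V^\circ+4\eta$. If $y=X$, the profit equals the outsider's exit receipts less his outlay. It remains to bound this last quantity.

**Exits.** We may assume that he has $k\ge1$ accepted requests, with dates $t_l$, sizes $j_l$ and total payment $Y$. Let $b^l$ be a sequence attaining $P_{t_l}(j_l)$. Put $r=k+1$, $t_r=t_k=\tau$ and $j_r=H_\tau$, and let $b^r$ be the true bids. Then $rN\le\sum_{l\le r}j_l\le N+\tau$.

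Define $a_u$, $\Gamma$ and $J$ as in A.5. Let $\beta_u$ choose uniformly among the $a_u$ bids $b^l_u$ with $t_l\ge u$. Summing the size constraints gives $J(\beta)\le N+\tau+r\eta$. Apply (6), and then trim by (5) with $\varepsilon=\eta$. Since $N\le(N+\tau)/r$, the resulting plan satisfies the constraint in $V^\circ$. Hence
$$\Gamma(\beta)\le r(V^\circ+\eta).$$

The weights $1/a_u$ are nondecreasing and at most $\frac12$. On $\{1,\dots,t_l\}$ they are therefore a nonnegative combination of indicators of final segments, with total weight at most $\frac12$. Plausibility gives
$$\sum_{u\le\tau}\delta^up_u=\sum_{l\le r}\sum_{u\le t_l}\frac{\delta^up_u}{a_u}\ge\sum_{l\le r}\sum_{u\le t_l}\frac{\delta^uR(b^l_u)}{a_u}-r\eta=\sum_{u\le\tau}\delta^u\,\mathbb E_\beta R(b_u)-r\eta .$$

Each accepted payment is at most $P_{t_l}(j_l)-e$. Together with the first inequality in (9), this yields
$$\begin{aligned}Y-C_\tau&=Y+(Z_\tau-C_\tau)-Z_\tau\\&\le(r-1)S_0+\sum_{u\le\tau}\delta^u\,\mathbb E_\beta[a_uh(b_u)-R(b_u)]-(r-1)e+(r+2)\eta\\&=\Gamma(\beta)-(r-1)e+(r+2)\eta\\&\le V^\circ+4\eta .\end{aligned}$$

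On every play, his profit is at most $S_0$ plus the nouners' payments, hence at most $S_0+T$. The plays on which (1) fails add at most $2$ to its expectation. ∎

### A.10 Proof of Theorem 2

For a sorted list $z_1\le\dots\le z_M$, let $L(j)$ be the sum of its $j$ smallest entries. For $j\le M/2$ and any real $m$,
$$\sum_iz_i-L(j)-L(M-j)=\sum_{i\le j}(z_{M+1-i}-z_i)\le\sum_i|z_i-m| .\tag{10}$$
Equality holds when $j=\lfloor M/2\rfloor$ and $m$ is a median. The left side is unchanged when $j$ is replaced by $M-j$, so the bound holds for all $0\le j\le M$. We write $L_g$ for this function in class $g$.

(i) Let class $g$ contain $M_g$ shares at date $t$. Consider two ownership patterns, in both of which the outsider buys nothing after $t$.

In the first, he holds the $\lceil M_g/2\rceil$ cheapest shares of each class and raids at $t$. If the defence collects $y$, he earns $\Sigma_t-Q_t-y-\sum_gL_g(\lceil M_g/2\rceil)$.

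In the second, he holds the $\lfloor M_g/2\rfloor$ cheapest shares of each class. At date $t$ he runs the defence that the nouners use in the first pattern. His class counts equal theirs, so his payment $y$ has the same distribution. He earns $y-\sum_gL_g(\lfloor M_g/2\rfloor)$.

By the equality case of (10), the two expected profits sum to $D_t-Q_t$. One of them is at least half of this.

(ii) Now let $L_g$ refer to the current ledger, which has one entry for each outstanding share of class $g$. Let $k_g$ be the outsider's holding in that class, $C$ his outlay, and $\Delta$ the sum of all deleted entries. We claim that, until a raid,
$$C-\Delta\ge\sum_gL_g(k_g).\tag{11}$$
This holds initially, and each possible event preserves it:

- An issue to a nouner adds an entry, which cannot increase the right side.
- An issue to the outsider at price $\rho$ raises the left side by $\rho$ and the right side by at most $\rho$.
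- The exit of one of his shares lowers both sides by the smallest entry in its class.

His exit receipts satisfy $Y\le\Delta\le C$. Without a raid, his profit is therefore nonpositive.

In a raid at date $t$, let the nouners hold $j_g$ shares of class $g$. They receive $\min\{X,\sum_gL_g(j_g)\}$. If this equals $X$, his profit is $Y-C\le0$. Otherwise, by (11) and $X+Y=\Sigma_t-Q_t$, it is at most
$$(\Sigma_t-\Delta)-\sum_g\big(L_g(j_g)+L_g(k_g)\big)-Q_t .$$
Here $\Sigma_t-\Delta$ is the sum of the current ledgers. Apply (10) to each ledger, with $m=m_g$ the median of all prices issued in that class. Each ledger is a sublist of those prices, so the profit is at most $D_t-Q_t$. ∎
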